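\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the maximal extensions of $p$-monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
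\maketitle

\begin{abstract}
Let $p\geq 2$. We show that, in any real Banach space of dimension at least two, a $p$-monotone operator can have exactly $1,2,3,\ldots,\aleph_0$ or $2^{\aleph_0}$ maximal $p$-monotone extensions, and that no other number occurs if the dual space is separable. For $p=1$ the number is always one or at least $2^{\aleph_0}$. We also prove that a $(p^2+p-1)$-monotone operator has a unique maximal $p$-monotone extension exactly when its $p$-monotone polar is monotone, and we give planar examples showing that the order $p^2+p-1$ cannot be lowered. The last example is a non-monotone operator with the same Fitzpatrick function of order $p$ as a maximal $p$-monotone one.
\end{abstract}

\section{Introduction and definitions}

Throughout, $X\neq\{0\}$ is a real Banach space and $Z=X\times X^*$. Multivalued operators $T:X\tos X^*$ are regarded as subsets of $Z$. For $z=(x,x^*)$ we write $c(z)=\inner{x}{x^*}$. Thus $T$ is \emph{monotone} if $c(z-w)\geq 0$ for all $z,w\in T$. We call it \emph{strictly monotone} if the inequality is strict for $z\neq w$.

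A \emph{$k$-cycle} is a tuple $\gamma=(z_1,\ldots,z_k)$ of points $z_l=(x_l,x_l^*)$ of $Z$. It is \emph{positive} or \emph{negative} when so is the sum
\[
\sigma(\gamma)=\sum_{l=1}^k\inner{x_{l+1}-x_l}{x_l^*},\qquad x_{k+1}=x_1.
\]
This sum is not changed by translations, by cyclic shifts, or by doubling an entry, and $\sigma(z,w)=-c(z-w)$. The concatenation of two tuples is written $(\delta,\gamma)$. An operator is \emph{$p$-monotone} if it contains no positive $(p+1)$-cycle; many authors say \emph{$(p+1)$-cyclically monotone}. We denote by $M_p(T)$ the family of maximal $p$-monotone operators containing $T$. If it has exactly one member, $T$ is \emph{pre-maximal $p$-monotone}.

The \emph{Fitzpatrick function of order $p$} of Bartz et al.~\cite{BBBRW07} and the \emph{$p$-monotone polar}, or \emph{$p$-polar}, of Bueno and Cotrina~\cite{BC} are
\[
\F_{T,p}(z)=c(z)+\sup_{\gamma\in T^p}\sigma(z,\gamma),\qquad T^{\mu_p}=\{z\in Z\::\:\F_{T,p}(z)\leq c(z)\}.
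\]

\begin{proposition}[\cite{BBBRW07,BC}]\label{pro:known}
Let $T:X\tos X^*$ and $p\geq 1$.
\begin{enumerate}
\item $\F_{T,p}$ is convex and $T^{\mu_p}$ is closed.
\item The $p$-monotonicity of $T$ is equivalent to $T\subset T^{\mu_p}$, and its maximal $p$-monotonicity to $T=T^{\mu_p}$.
\item If $T$ is $p$-monotone, $T^{\mu_p}$ is the union of the members of $M_p(T)$. In particular, $T$ is pre-maximal $p$-monotone exactly when $T^{\mu_p}$ is $p$-monotone.
\end{enumerate}
\end{proposition}

The case $p=1$ was developed by Mart\'inez-Legaz and Svaiter~\cite{BSML}; see also~\cite{VZ}. In~\cite{BC}, Bueno and Cotrina carried part of that theory over to $p\geq2$. Our purpose is to determine, on three points, how much further one can go. Let $p\geq 2$.

First, \cite[Proposition~3.7]{BC} and its proof show that a linear $p$-monotone operator with closed domain is pre-maximal $p$-monotone as soon as its $p$-polar is monotone. We prove that this criterion holds for every $(p^2+p-1)$-monotone operator (Theorem~\ref{teo:criterion}), and that it fails for a $(p^2+p-2)$-monotone operator on $\R^2$ (Theorem~\ref{teo:sharp}).

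Second, a monotone operator which is not pre-maximal has at least a continuum of maximal monotone extensions. In contrast, $M_p(T)$ can reproduce the maximal independent sets of any countable graph, already in $\R^2$ (Theorem~\ref{teo:graph}). For instance, it can have exactly two members. This gives the complete list of the cardinalities of $M_p(T)$ when $\dim X\geq 2$ and $X^*$ is separable (Theorem~\ref{teo:count}).

Third, by \cite[Proposition~2.7]{BC}, an operator $T$ with the same Fitzpatrick function of order $p$ as a $p$-monotone operator is $p$-monotone, provided $T\subset T^{\mu_p\mu_p}$. Without this proviso, if $\dim X\geq2$, it need not even be monotone (Theorem~\ref{teo:fitz}).

The closest earlier examples are the maximal $2$-monotone and $3$-monotone operators of \cite{BBBRW07,BW08,BC21} which are not maximal monotone. Characterizations of maximal $p$-monotonicity are studied in~\cite{V27}. We know of no earlier operator with more than one, but fewer than $2^{\aleph_0}$, maximal $p$-monotone extensions.

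\section{Operators with monotone $p$-polar}

For a cycle $\delta=(z_1,\ldots,z_k)$, put $\hat\delta=(x_1,x_k^*)$. Expanding the sums gives, for every cycle $\gamma$ and every $z\in Z$,
\begin{align}
\sigma(\delta,\gamma)&=\sigma(\delta)+\sigma(\hat\delta,\gamma),\label{eq:glue}\\
\sigma(z,\delta)&=\sigma(\delta)-c(z-\hat\delta).\label{eq:point}
\end{align}
The second identity is also used in~\cite{BC21}. Since $c$ is a quadratic form, convex combinations satisfy
\begin{equation}\label{eq:var}
c\Big(\sum_j t_jz_j\Big)=\sum_j t_jc(z_j)-\sum_{j<k}t_jt_k\,c(z_j-z_k).
\end{equation}

Given $w=(y,y^*)$, consider the affine function of $z=(x,x^*)$
\[
\ell_w(z)=c(z)-c(z-w)=\inner{x}{y^*}+\inner{y}{x^*-y^*},
\]
and define the operator
\[
G_p(T)=\{w\in Z\::\:\ell_w\leq\F_{T,p}\}.
\]
A point of $G_p(T)$ behaves like a block of $p$ points of $T$. The idea of joining such blocks, at the price of a higher order of monotonicity, comes from the extension theorems of Voisei~\cite{V99} and Bauschke and Wang~\cite{BW07}.

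\begin{lemma}\label{lem:G}
Let $T:X\tos X^*$ and $p\geq1$.
\begin{enumerate}
\item If $\gamma\in T^k$, $k\leq p$ and $\sigma(\gamma)=0$, then $\hat\gamma\in G_p(T)$. In particular, $T\subset G_p(T)$.
\item $G_p(T)$ has convex values.
\item $T^{\mu_p}\subset G_p(T)^{\mu_1}$.
\item In a positive cycle, an entry belonging to $G_p(T)$ can be replaced by $p$ points of $T$ so that the cycle remains positive.
\end{enumerate}
\end{lemma}
\begin{proof}\quad
\begin{enumerate}
\item By doubling entries we may take $k=p$. Now use~\eqref{eq:point}.
\item The function $\ell_{(y,y^*)}$ depends affinely on $y^*$.
\item If $z\in T^{\mu_p}$ and $w\in G_p(T)$, then $c(z)\geq\F_{T,p}(z)\geq c(z)-c(z-w)$.
\item After a shift, the cycle is $(w,\delta)$ with $w\in G_p(T)$. By \eqref{eq:glue} and \eqref{eq:point},
\[
\sup_{\gamma\in T^p}\sigma(\delta,\gamma)=\sigma(\delta)+\F_{T,p}(\hat\delta)-c(\hat\delta)\geq\sigma(\delta)-c(\hat\delta-w)=\sigma(w,\delta)>0.\qedhere
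\]
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:polarG}
If $T$ is $(p+1)$-monotone and $T^{\mu_p}$ is monotone, then $T^{\mu_p}\subset G_p(T)$.
\end{lemma}
\begin{proof}
As $Z$ is not monotone, $T\neq\emptyset$, and after a translation $0\in T$. Write $\F=\F_{T,p}$ and $D=\{\F<\infty\}$. For $\delta\in T^2$ and $\gamma\in T^p$, \eqref{eq:glue} gives $\sigma(\hat\delta,\gamma)\leq-\sigma(\delta)$. Hence $\dom(T)\times\ran(T)\subset D$.

We claim that $\F\geq c$. Suppose that $\F(z)<c(z)$. If $w,w'\in D$ and $t>0$ is small, then $z+t(w-z)$ and $z+t(w'-z)$ lie in $T^{\mu_p}$, because $\F$ is convex and $c$ is continuous. So $D$ is monotone. For $x\in\dom(T)$ and $x^*\in\ran(T)$, the points $(0,0)$, $(x,x^*)$, $(x,0)$ and $(0,x^*)$ are in $D$, which forces $\inner{x}{x^*}=0$. Thus $T\subset Y\times Y^\bot$, where $Y$ is the closed span of $\dom(T)$. All cycles of $Y\times Y^\bot$ have sum zero, so $\F=c$ on this set. It is maximal monotone and contained in $D$, hence equal to $D$. This contradicts $\F(z)<c(z)$.

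The last step is a standard argument on representative functions, see~\cite{BS02}. For $w\in T^{\mu_p}$, $z\in Z$ and $0<t<1$, the claim and \eqref{eq:var} yield
\[
t\F(z)+(1-t)c(w)\geq\F(tz+(1-t)w)\geq tc(z)+(1-t)c(w)-t(1-t)c(z-w).
\]
Cancelling $(1-t)c(w)$, dividing by $t$ and letting $t\to0$, we get $\F(z)\geq\ell_w(z)$.
\end{proof}

\begin{proposition}\label{pro:mp}
Let $p\geq2$ and $m\geq3$. If $T$ is $(mp-1)$-monotone and $T^{\mu_p}$ is monotone, then $T^{\mu_p}$ is $(m-1)$-monotone.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:polarG}, and by item {\it 4} of Lemma~\ref{lem:G} applied $m$ times, a positive $m$-cycle of $T^{\mu_p}$ would produce a positive $mp$-cycle of $T$.
\end{proof}

\subsection{A criterion for pre-maximality}

The choice $m=p+1$ gives the following theorem.

\begin{theorem}\label{teo:criterion}
Let $p\geq2$ and let $T:X\tos X^*$ be $(p^2+p-1)$-monotone. Then $T$ is pre-maximal $p$-monotone if, and only if, $T^{\mu_p}$ is monotone.
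\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Let $T:X\tos X^*$ be $p$-monotone. Suppose that $p=1$, or $X=\R$, or $T$ is $(p^2+p-1)$-monotone. Then $M_p(T)$ has either one member or at least $2^{\aleph_0}$.
\end{corollary}
\begin{proof}
In each case, if $T^{\mu_p}$ is monotone then it is $p$-monotone; for $X=\R$, recall that monotone operators on the line are cyclically monotone. Otherwise, take $z,w\in T^{\mu_p}$ with $c(z-w)<0$. By \eqref{eq:var} and the convexity of $\F_{T,p}$, the segment $[z,w]$ lies in $T^{\mu_p}$. Each of its points belongs to a member of $M_p(T)$, and no monotone operator contains two of them.
\end{proof}

Our examples will be built in the plane. The next remark transfers them to other spaces.

\begin{remark}\label{rem:product}
If $\dim X\geq2$, write $X=\R^2\oplus Y$ with $Y$ closed. For a non-empty $T:\R^2\tos\R^2$, let
\[
\widetilde T=\{((x,y),(x^*,0))\::\:(x,x^*)\in T,\ y\in Y\}.
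\]
Then $T$ and $\widetilde T$ are $q$-monotone for the same values of $q$. Moreover, $\F_{\widetilde T,p}((x,y),(x^*,y^*))$ equals $\F_{T,p}(x,x^*)$ if $y^*=0$, and $+\infty$ otherwise. So this operation commutes with all the polars, and $S\mapsto\widetilde S$ is a bijection from $M_p(T)$ onto $M_p(\widetilde T)$.
\end{remark}

\section{On the optimality of the order}

From here on, $p\geq2$, and $\R^2$ and its dual are identified with $\CC$ through $\inner{x}{y}=\re(x\bar y)$. The principal argument $\Arg$ takes values in $(-\pi,\pi]$, with $\Arg0=0$.

Fix $m\geq3$ and let $N=mp$. We construct a maximal monotone operator $A$ which, away from the origin, is locally the subdifferential of a potential that gains $2\pi\eps$ in each turn. A cycle of $A$ can collect this gain in $m$ steps. We then discard enough points for $N$ steps to be necessary, and keep enough for the $p$-polar to be $A$.

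Put $e(t)=\exp(2\pi\ii t/N)$ and, for $j$ modulo $m$ and $k$ modulo $N$,
\[
a_j=6e(jp+p/2),\qquad b_k=2e(k),\qquad d_j=e(jp).
\]
Note that
\begin{equation}\label{eq:dj}
\max_l\inner{d_j}{a_l}=\inner{d_j}{a_{j-1}}=\inner{d_j}{a_j}=6\cos(\pi/m)\geq3.
\end{equation}
The parameter $\eps\geq0$ will always be small enough in terms of $m$ and $p$. Let $\Phi$ be the maximum of the following \emph{pieces}:
\begin{gather*}
\alpha_j(x)=\inner{x}{a_j}-12+\eps\Arg(a_j\bar x),\qquad \beta_k(x)=\inner{x}{b_k}+\eps\Arg(b_k\bar x),\\
\rho(x)=\sqrt{1+|x|^2}.
\end{gather*}
A piece is \emph{active} where it equals $\Phi$. The \emph{slopes} of $\alpha_j$, $\beta_k$ and $\rho$ at $x$ are, by definition, $a_j$, $b_k$ and
\[
\nabla\rho(x)+\eps\omega(x),\qquad\text{where }\ \omega(x)=\frac{\ii x}{\max\{|x|^2,1/16\}}.
\]
The field $\omega$ is bounded and Lipschitz, and it is the gradient of the argument on $\{|x|>1/4\}$. We record four facts.

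\begin{enumerate}
\item[(a)] Only $\rho$ is active on $\{|x|\leq1/2\}$. It is inactive on $\{|x|\geq1\}$, the $\alpha_j$ are inactive on $\{|x|\leq2\}$, and the $\beta_k$ are inactive on $\{|x|\geq13\}$. This follows from $\max_k\inner{x}{b_k}\geq\sqrt3|x|$ and $\max_j\inner{x}{a_j}\geq3|x|$.

\item[(b)] As $\Phi\geq1$, a piece with constant slope $s$ can be active only where $\inner{x}{s}\geq1/2$, away from its discontinuities. Hence $\Phi$ is continuous and each piece is active on a closed set.

\item[(c)] At most two of the $\alpha_j$ are active at a given point $x$, and they are consecutive. Indeed, for each of them $\inner{x/|x|}{a_j}$ is within $\pi\eps$ of its maximum over $j$. Also, if $\alpha_j$ and $\beta_k$ are active at the same point, then $k\in\{jp,\ldots,jp+p\}$. For $\eps=0$ this holds because $\alpha_j$ can be active at $|x|e(t)$ only for $t\in[jp,jp+p]$, and $\beta_k$ only for $t\in[k-\frac12,k+\frac12]$, modulo $N$. For small $\eps$ it follows from (a) and compactness.

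\item[(d)] There are points $u_j$, and $y_k$ for $jp<k<jp+p$, continuous in $\eps$, such that
\[
\alpha_{j-1},\alpha_j,\beta_{jp}\text{ are active at }u_j,\qquad \alpha_j,\beta_{k-1},\beta_k\text{ are active at }y_k.
\]
For $\eps=0$ they are the points where $\max_j\alpha_j=\max_k\beta_k$ on the rays through $e(jp)$ and $e(k-\frac12)$, respectively. There, only the three listed pieces are active and their slopes are affinely independent, so the implicit function theorem applies.
\end{enumerate}

Let $A(x)$ be the convex hull of the slopes of the pieces active at $x$. Let $T$ consist of all the pairs $(x,s)$, where $s$ is the slope of a piece $\rho$ or $\beta_k$ active at $x$, together with the pairs
\[
(y_{jp+p-1},a_j)\qquad\text{and}\qquad(u_{j+1}+td_{j+1},a_j),\quad t\geq0,
\]
for every $j$.

\begin{lemma}\label{lem:A}
For small $\eps>0$, the following hold.
\begin{enumerate}
\item The restriction of $A$ to the disc $\{|x|<1/2\}$ has no positive $N$-cycle.
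\item If $x^*\in A(x)$ and the segment $[x,x']$ lies in $\{|\cdot|>1/4\}$, then
\begin{equation}\label{eq:step}
\inner{x'-x}{x^*}\leq\Phi(x')-\Phi(x)+\eps\Arg(x'\bar x).
\end{equation}
The two sides are equal whenever $x^*$ is the slope of a piece $\alpha_j$ or $\beta_k$ active at both $x$ and $x'$.
\item $A$ is maximal monotone and has a positive $m$-cycle.
\end{enumerate}
\end{lemma}
\begin{proof}\quad
\begin{enumerate}
\item On this disc $A=\nabla\rho+\eps\omega$, and the Hessian of $\rho$ is at least $\frac12 I$. For a cycle with steps $\Delta_l=x_{l+1}-x_l$, the contribution of $\nabla\rho$ to $\sigma$ is at most $-\frac14\sum|\Delta_l|^2$. That of $\eps\omega$ is
\[
\eps\sum_l\inner{\Delta_l}{\omega(x_l)-\omega(x_1)}\leq\eps N\operatorname{Lip}(\omega)\sum_l|\Delta_l|^2.
\]

\item Near a point of $\{|\cdot|>1/4\}$, choose a continuous branch $\arg$ of the argument. Adding $\eps\arg$ turns each piece active at that point into a smooth convex function whose gradient is its slope. For $\alpha_j$ and $\beta_k$ this function is affine, by (b). For $\rho$, it suffices that its Hessian be positive definite on $\{1/4\leq|\cdot|\leq1\}$, which is true for small $\eps$. Thus $\Phi+\eps\arg$ is locally convex, with subdifferential $A$. Continued along $[x,x']$, it is convex on this segment, which proves~\eqref{eq:step}.

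The case of equality follows from $\Arg(s\bar x)-\Arg(s\overline{x'})=\Arg(x'\bar x)$, valid when $\inner{x}{s}$ and $\inner{x'}{s}$ are positive.

\item We have just seen that $A$ is monotone near each point. Its domain is $\R^2$, so subdividing segments shows that it is monotone. It is bounded, with closed graph and convex values. If $(x,x^*)\in A^{\mu_1}$, testing at $x+th$ and letting $t\downarrow0$ gives $\inner{h}{x^*}\leq\max_{s\in A(x)}\inner{h}{s}$ for every $h$. Hence $x^*\in A(x)$.

Finally, $\alpha_j$ is active at $u_j$ and $u_{j+1}$. By item {\it 2}, the cycle $((u_j,a_j))_{j=1}^m$ has sum $\eps\sum_j\Arg(u_{j+1}\bar u_j)=2\pi\eps$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:order}
For small $\eps>0$, $T$ is $(N-2)$-monotone.
\end{lemma}
\begin{proof}
Assume that $T$ has positive $(N-1)$-cycles for a sequence $\eps\to0$. The point $x_l$ enters $\sigma$ through the term $\inner{x_l}{x_{l-1}^*-x_l^*}$, and by \eqref{eq:dj} the slope $a_j$ maximizes $\inner{d_{j+1}}{\cdot}$ on $\ran(T)$. So replacing an entry $(u_{j+1}+td_{j+1},a_j)$ by $(u_{j+1},a_j)$ does not decrease the sum. After these replacements, every entry consists of a point of $\{|x|\leq13\}$ and the slope of a piece active there.

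Along a subsequence, the piece attached to each entry is fixed and the cycles converge to a cycle $((x_l,x_l^*))_{l=1}^{N-1}$ with non-negative sum. Put $x_N=x_1$, and let $\Phi_0$ be the convex function obtained for $\eps=0$. The $l$-th piece is active at $x_l$ for $\Phi_0$, so $x_l^*\in\partial\Phi_0(x_l)$. Since the sum is non-negative, all the subgradient inequalities are equalities:
\[
\Phi_0(x_{l+1})=\Phi_0(x_l)+\inner{x_{l+1}-x_l}{x_l^*}.
\]
If the $l$-th piece is $\rho$, strict convexity gives $x_{l+1}=x_l$. Otherwise the piece is affine, and it is active on all of $[x_l,x_{l+1}]$.

If some $|x_l|<1/2$, all the $x_l$ coincide by (a), and the approximating cycles contradict item {\it 1} of Lemma~\ref{lem:A}. Hence the closed polygon $x_1,\ldots,x_N$ lies in $\{|x|\geq1/2\}$. Let $\nu$ be its winding number about $0$. Write $x_l=|x_l|e(t_l)$, following the argument continuously along the polygon, and put $k_l=\lfloor t_l+\frac12\rfloor$.

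We claim that $k_{l+1}-k_l\leq1$. This is clear if the $l$-th piece is $\rho$. If it is $\beta_k$, then $|t_{l+1}-t_l|\leq1$. If it is $\alpha_j$, then $t_l,t_{l+1}\in[jp,jp+p]$ for a suitable representative of $j$. In this case $x_l$ is $y_{jp+p-1}$ or $u_{j+1}$, so $t_l\geq jp+p-\frac32$. Thus $k_l\geq jp+p-1$ and $k_{l+1}\leq jp+p$, which proves the claim.

It follows that $N\nu=k_N-k_1\leq N-1$, so $\nu\leq0$. For small $\eps$, the approximating polygons lie in $\{|x|>1/4\}$ and also have winding number $\nu$. Adding the inequalities \eqref{eq:step} bounds their sums by $2\pi\eps\nu\leq0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:AG}
For small $\eps>0$, $A\subset G_p(T)$.
\end{lemma}
\begin{proof}
By items {\it 1} and {\it 2} of Lemma~\ref{lem:G}, it is enough to prove that $(x,a_j)\in G_p(T)$ whenever $\alpha_j$ is active at $x$.

Suppose first that some $\beta_k$ is also active at $x$. Put $l=jp+p-1$, so that $jp\leq k\leq l+1$ by (c). Consider the cycle
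\[
\gamma=\begin{cases}
\big((x,b_k),(y_{k+1},b_{k+1}),\ldots,(y_{l-1},b_{l-1}),(y_l,a_j)\big),&k<l,\\
\big((x,b_k),(y_l,a_j)\big),&k=l,\\
\big((x,b_k),(u_{j+1},a_j)\big),&k=l+1.
\end{cases}
\]
It lies in $T$ and has at most $p$ entries. By (d), each of its steps gives equality in \eqref{eq:step}. Its points lie in the half-plane $\inner{\cdot}{a_j}>0$, so the angles add up to zero and $\sigma(\gamma)=0$. Hence $(x,a_j)=\hat\gamma\in G_p(T)$.

In general, let $K=\R_+d_j+\R_+d_{j+1}$. By (b) and \eqref{eq:dj}, the points of $x-K$ where $\alpha_j$ is active form a compact set. Let $x_0$ minimize $\inner{\cdot}{a_j}$ on it. If no $\beta_k$ were active at $x_0$, the active pieces would be $\alpha_j$ and at most one of $\alpha_{j\pm1}$. By \eqref{eq:dj}, $\alpha_j$ would then remain active at $x_0-td$, for small $t>0$ and a suitable $d\in\{d_j,d_{j+1}\}$, against the choice of $x_0$. So $(x_0,a_j)\in G_p(T)$, by the first case.

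Now let $z=(v,v^*)$ satisfy $\F_{T,p}(z)<\infty$. Since $T\subset G_p(T)$, the values $\ell_w(z)$ are bounded above as $w$ runs over the rays contained in $T$. This gives $\inner{d_r}{v^*}\leq6\cos(\pi/m)$ for all $r$. As $x-x_0\in K$, we obtain $\inner{x-x_0}{v^*-a_j}\leq0$, and so
\[
\ell_{(x,a_j)}(z)\leq\ell_{(x_0,a_j)}(z)\leq\F_{T,p}(z).\qedhere
\]
\end{proof}

We can now show that the orders in Proposition~\ref{pro:mp} and Theorem~\ref{teo:criterion} are the best possible.

\begin{theorem}\label{teo:sharp}
Let $p\geq2$, $m\geq3$ and $\dim X\geq2$. There is an $(mp-2)$-monotone operator on $X$ whose $p$-polar is maximal monotone but not $(m-1)$-monotone. In particular, there is a $(p^2+p-2)$-monotone operator on $X$ which has a maximal monotone $p$-polar and is not pre-maximal $p$-monotone.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:product} we may take $X=\R^2$. In view of Lemmas \ref{lem:A} and \ref{lem:order}, it remains to check that $T^{\mu_p}=A$. Lemmas \ref{lem:G} and \ref{lem:AG} give
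\[
T^{\mu_p}\subset G_p(T)^{\mu_1}\subset A^{\mu_1}=A.
\]
Conversely, a positive cycle $(w,\gamma)$ with $w\in A\subset G_p(T)$ and $\gamma\in T^p$ would produce a positive $2p$-cycle of $T$. This is impossible, since $2p\leq N-1$. The last assertion is the case $m=p+1$.
\end{proof}

\section{The number of maximal extensions}

We turn to operators that are only $p$-monotone, for which the alternative of Corollary~\ref{cor:dichotomy} breaks down. Let
\[
n=p+1\geq3,\qquad\zeta=\exp(2\pi\ii/n),\qquad R=1+\ii\tan(\pi/n),\qquad r(x)=(x,Rx).
\]
The $p$-monotonicity of the rotation by $\pi/n$ goes back to Asplund~\cite{Asp}; see also~\cite{BBBRW07}. We need the case of equality. If $x_l=\sum_{k=0}^p\xi_k\zeta^{kl}$, then
\begin{equation}\label{eq:asplund}
\begin{split}
\sigma(r(x_0),\ldots,r(x_p))&=n\sum_{k=0}^p|\xi_k|^2\re\big((\zeta^k-1)\bar R\big)\\
&=-\frac{2n}{\cos(\pi/n)}\sum_{k=2}^p|\xi_k|^2\sin\frac{k\pi}{n}\sin\frac{(k-1)\pi}{n}.
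\end{split}
\end{equation}
So a non-constant $n$-cycle of $r(\CC)$ is negative unless it is \emph{regular}, that is, $x_l=\xi_0+\xi_1\zeta^l$ with $\xi_1\neq0$. A regular cycle has sum zero. Its entries are distinct and not collinear, and the first two determine the others.

Let $\eta_l=(\zeta^l-1)/(\zeta-1)$, so that $\eta_0=0$, $\eta_1=1$ and $\eta_{l+1}-\eta_l=\zeta^l$. The regular cycles formed with the points $r(\eta_l)$ are the shifts of $(r(\eta_0),\ldots,r(\eta_p))$. Define
\[
\lambda(x,x^*)=\re(x^*-Rx),\qquad H=\ker\lambda.
\]
For $L\in\R$ and $z\in Z$ we have
\begin{equation}\label{eq:block}
\sigma\big(z,r(L\eta_1),\ldots,r(L\eta_p)\big)=L\lambda(z)-c(z).
\end{equation}
Indeed, $(L\eta_l)_{l=0}^p$ is in the kernel of the semidefinite form~\eqref{eq:asplund}. So, for $z=(x,Rx+u)$, the left side equals $\sigma(r(x),0,\ldots,0)+\inner{L-x}{u}=-|x|^2-\inner{x}{u}+L\re u$.

On $H$, the right side of \eqref{eq:block} does not depend on $L$. This will let us control a bounded part of the polar using only distant points. We say that $z$ is \emph{$\kappa$-far} if $c(z)>\kappa(1+\|z\|)$, with the Euclidean norm and $\kappa>0$. Then $\|z\|>\kappa$, and any given affine function is smaller than $c$ at all sufficiently far points.

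For real $t$ we have $c(x,Rx+\ii t)=|x|^2+t\im x$, so $c$ is non-degenerate and indefinite on $H$. Therefore, if $\ell:H\to\R$ is affine, there is a unique $(w,s)\in H\times\R$ with
\begin{equation}\label{eq:square}
\ell-c=s-c(\cdot-w)\quad\text{on }H.
\end{equation}

\begin{lemma}\label{lem:block}
Let $W\subset H$ be finite, $(w,s)\in H\times\R$ and $\kappa>0$. For every $L\in\R$ with $|L|$ large enough, there is $\gamma\in H^p$, with distinct $\kappa$-far entries outside $W$, such that:
\begin{enumerate}
\item $\sigma(z,\gamma)=s-c(z-w)+L\lambda(z)$ for all $z\in Z$;
\item a non-constant $n$-cycle of $W\cup\gamma$ that meets $\gamma$ is negative, unless it is a shift of $(z,\gamma)$ for some $z\in W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the points $w+r(L\eta_l)$, $1\leq l\leq p$, and add $(0,\ii t)$ to the first, where $t=s/(L\im\zeta)$. This correction changes $\sigma(z,\gamma)$ by $\inner{L\zeta}{\ii t}=s$, so item {\it 1} follows from~\eqref{eq:block}.

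Divide all the points by $L$ and let $|L|\to\infty$. Those of $W$ tend to $r(\eta_0)$, and the $l$-th entry of $\gamma$ tends to $r(\eta_l)$. Hence the entries of $\gamma$ are eventually distinct, $\kappa$-far and outside $W$. Each of the finitely many cycles in item {\it 2} tends to a non-constant cycle, which is regular only in the excepted case. In the other cases the limit is negative, and so is the cycle for large $|L|$.
\end{proof}

Applied to the cycles $(a,b,\ldots,b)$, item {\it 2} also shows that adding $\gamma$ to a strictly monotone subset of $W$ preserves strict monotonicity.

\begin{lemma}\label{lem:exclude}
Let $W\subset H$ be finite, non-empty and strictly monotone, let $K\subset Z\setminus W$ be compact, and let $\kappa>0$. There is a finite set $E\subset H\setminus W$ of $\kappa$-far points such that:
\begin{enumerate}
\item $W\cup E$ is strictly monotone, and its positive $n$-cycles lie in $W$;
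\item $K\cap E^{\mu_p}=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $(w,s)\in H\times\R$ \emph{admissible} for a set if $c(a-w)\geq s$ at all its points $a$. For $z\in H$, let $h(z)$ be the minimum of $\sum t_ac(a)$ over the representations of $z$ as a convex combination $\sum_{a\in W}t_aa$, and $h(z)=+\infty$ if there is none. This function is convex and polyhedral, and $h\leq c$ on $W$. By \eqref{eq:var}, $h>c$ on $H\setminus W$. So, for $z\in K\cap H$, there is an affine $\ell\leq h$ with $\ell(z)>c(z)$. By \eqref{eq:square}, it provides a pair $(w,s)$, admissible for $W$, with $c(z-w)<s$.

Choose a finite non-empty list of admissible pairs such that the open sets $\{z\in Z:c(z-w)<s\}$ cover $K\cap H$. For each pair in turn, apply Lemma~\ref{lem:block} to the set built so far, once with $L>L_0$ and once with $L<-L_0$. Take the new points far enough for all the pairs to remain admissible, and let $E$ be the set of new points. Each excepted cycle has sum $s-c(a-w)\leq0$, which proves item {\it 1}.

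For each pair in the list,
\[
\F_{E,p}(z)-c(z)\geq s-c(z-w)+L_0|\lambda(z)|.
\]
Thus $\F_{E,p}>c$ on the chosen open sets. The rest of $K$ is compact and misses $H$, so the same holds there if $L_0$ was taken large enough.
\end{proof}

The next lemma adds a point which is incompatible with prescribed earlier ones.

\begin{lemma}\label{lem:vertex}
Let $W\subset H$ be finite and strictly monotone, let $v_j=r(L_j)$, $j\in J$, be distinct points of $W$ with $L_j\in\R$, and let $\kappa>0$. There is a finite set $E\subset H\setminus W$ of $\kappa$-far points, containing a point $v=r(L)$ with $L\in\R$, such that:
\begin{enumerate}
\item $W\cup E$ is strictly monotone;
\item up to shifts, the positive $n$-cycles of $W\cup E$ that meet $E$ are one for each $j\in J$, of the form $(v_j,v,w_{j,2},\ldots,w_{j,p})$ with $w_{j,l}\in E\setminus\{v\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For large $L>0$, let $E$ consist of $v=r(L)$ and the points
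\[
w_{j,l}=r\big(L_j+(L-L_j)\eta_l\big),\qquad j\in J,\quad2\leq l\leq p.
\]
They are distinct, $\kappa$-far and outside $W$. Put $\gamma_j=(v,w_{j,2},\ldots,w_{j,p})$. The cycle $(v_j,\gamma_j)$ is regular, and by \eqref{eq:block} we have $\sigma(z,\gamma_j)=-c(z-v_j)$ on $H$. We claim that, apart from the shifts of these regular cycles, every non-constant $n$-cycle of $W\cup E$ that meets $E$ is negative.

Divide such a cycle by $L$ and let $L\to\infty$. As in Lemma~\ref{lem:block}, only a constant or a regular limit needs attention. If the limit is constant, the cycle lies in $\{w_{j,l}:j\in J\}$ for one value of $l$. These are collinear points of $r(\CC)$, so the cycle is negative.

If the limit is regular, the cycle is a shift of $(z,\gamma)$, with $z\in W$ and $\gamma=(v,w_{j_2,2},\ldots,w_{j_p,p})$. Let $j=j_p$. Since $\hat\gamma=\hat\gamma_j$, the difference $\sigma(\cdot,\gamma)-\sigma(\cdot,\gamma_j)$ is constant by~\eqref{eq:point}. Evaluating it at $v_j$, we get
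\[
\sigma(z,\gamma)=\sigma(v_j,\gamma)-c(z-v_j).
\]
This is negative unless $z=v_j$ and $(v_j,\gamma)$ is regular, in which case $\gamma=\gamma_j$. The claim follows.

Finally, add $(0,-\ii t)$ to each $w_{j,p}$, with $t>0$ small. The negative cycles remain negative, and the sum of $(v_j,\gamma_j)$ becomes
\[
\inner{(L-L_j)\zeta^p}{-\ii t}=(L-L_j)\,t\im\zeta>0.
\]
This proves item {\it 2}, and the cycles $(a,b,\ldots,b)$ give item {\it 1}.
\end{proof}

A set of vertices of a simple graph is \emph{independent} if no two of them are adjacent.

\begin{theorem}\label{teo:graph}
Let $p\geq2$ and let $\Gamma$ be a finite or countably infinite simple graph. There exist a $p$-monotone operator $T:\R^2\tos\R^2$ and distinct points $v_j\notin T$, indexed by the vertices of $\Gamma$, such that:
\begin{enumerate}
\item $T^{\mu_p}=T\cup\{v_j:j\in\Gamma\}$;
\item the maximal $p$-monotone extensions of $T$ are exactly the operators $T\cup\{v_j:j\in I\}$, where $I$ is a maximal independent set of $\Gamma$.
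\end{enumerate}
\end{theorem}
\begin{proof}
Number the vertices $1,2,\ldots$ and start from $W=\{0\}$. At stage $k$ we enlarge $W$ by $k$-far points, in two steps. First, if $k$ is a vertex, apply Lemma~\ref{lem:vertex} with $J$ the set of its neighbours $j<k$, and denote the resulting point $v$ by $v_k$. Then apply Lemma~\ref{lem:exclude} with
\begin{equation}\label{eq:K}
K=\{z\in Z\::\:\|z\|\leq k,\ \operatorname{dist}(z,W)\geq1/k\},
\end{equation}
and denote the set it adds by $E_k$.

Let $W_\infty$ be the union over all stages, and $T=W_\infty\setminus\{v_j:j\in\Gamma\}$. Up to shifts, $W_\infty$ has one positive $n$-cycle for each edge $\{j,k\}$, and no others. This cycle consists of $v_j$, $v_k$ and points of $T$. So $T\cup\{v_j:j\in I\}$ is $p$-monotone exactly when $I$ is independent. In particular, $T$ is $p$-monotone and $W_\infty\subset T^{\mu_p}$.

The set $W_\infty$ is closed, as its bounded subsets are finite. Hence any $z\notin W_\infty$ belongs to the set \eqref{eq:K} at some stage $k$. Then $z\notin E_k^{\mu_p}$ and, since $E_k\subset T$, also $z\notin T^{\mu_p}$. This proves item {\it 1}. Item {\it 2} follows because every $p$-monotone extension of $T$ lies in $T^{\mu_p}$.
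\end{proof}

To exclude other cardinalities without the continuum hypothesis, we adapt the classical perfect set argument.

\begin{proposition}\label{pro:perfect}
If $X^*$ is separable and $T:X\tos X^*$ is $p$-monotone, then $M_p(T)$ is at most countable or has cardinality $2^{\aleph_0}$.
\end{proposition}
\begin{proof}
The members of $M_p(T)$ are closed subsets of the separable space $Z$, so there are at most $2^{\aleph_0}$. Suppose that there are uncountably many. Say that a set \emph{hits} a finite family of open sets if it meets each of them, and call the family \emph{large} if uncountably many members of $M_p(T)$ hit it. As $Z$ has a countable base, all but countably many $S\in M_p(T)$ hit only large families.

Given a large family $\UU$ and $\theta>0$, choose two such operators $S_0\neq S_1$ that hit $\UU$. Their union contains a positive $n$-cycle. For $j=0,1$, let $\UU_j$ consist of balls of radius less than $\theta$, centred at the entries of this cycle that lie in $S_j$ and at one point of $S_j$ in each member of $\UU$. Both families are large. If the radii are small, every member of $\UU$ contains the closure of a member of $\UU_j$, and no $p$-monotone operator hits both $\UU_0$ and $\UU_1$.

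Starting from $\{Z\}$ and letting $\theta\to0$, we obtain a binary tree of large families. Along a branch $(\UU^k)_k$, pick $S^k\in M_p(T)$ hitting $\UU^k$. Let $S$ be the set of limits of convergent sequences $z_k\in S^k$. Then $S$ is $p$-monotone and contains $T$, and by completeness it hits every $\UU^k$. Extending each such $S$ to a maximal operator, we obtain different members of $M_p(T)$ for different branches.
\end{proof}

\begin{theorem}\label{teo:count}
Let $p\geq2$ and $\dim X\geq2$. Each of the cardinals
\[
1,\ 2,\ 3,\ \ldots,\ \aleph_0,\ 2^{\aleph_0}
\]
is the number of maximal $p$-monotone extensions of some $p$-monotone operator on $X$. If $X^*$ is separable, no other cardinal is.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{teo:graph} to complete graphs and to a countably infinite union of disjoint edges. Then use Remark~\ref{rem:product} and Proposition~\ref{pro:perfect}.
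\end{proof}

\begin{remark}
By Corollary~\ref{cor:dichotomy}, both $p\geq2$ and $\dim X\geq2$ are necessary in Theorem~\ref{teo:count}. Theorem~\ref{teo:sharp} shows that the order $p^2+p-1$ is optimal in Theorem~\ref{teo:criterion}, but not that it is optimal in Corollary~\ref{cor:dichotomy}. The best order for that corollary lies between $p+1$ and $p^2+p-1$, and we have not determined it.
\end{remark}

\subsection{On operators with the same Fitzpatrick function}

For $p=1$, the inclusion $T\subset T^{\mu_p\mu_p}$ assumed in \cite[Proposition~2.7]{BC} is automatic, and the Fitzpatrick function of an operator determines whether it is monotone~\cite{BSML}. No higher finite order has this property.

\begin{theorem}\label{teo:fitz}
Let $p\geq2$ and $\dim X\geq2$. There exist a maximal $p$-monotone operator $S$ and a non-monotone operator $T$ on $X$ such that $\F_{T,p}=\F_{S,p}$.
\end{theorem}
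\begin{proof}
By Remark~\ref{rem:product} we may take $X=\R^2$. For $\gamma\in H^p$, \eqref{eq:point} and \eqref{eq:square} give a unique pair $(w,s)$ with $\sigma(\cdot,\gamma)=s-c(\cdot-w)$ on $H$. A \emph{copy} of $\gamma$ is a tuple $\gamma'$ provided by Lemma~\ref{lem:block} for this pair. Thus $\sigma(\cdot,\gamma')=\sigma(\cdot,\gamma)$ on $H$.

We enlarge two finite sets $S,T\subset H$ step by step, keeping $S$ strictly monotone and
\begin{equation}\label{eq:inv}
S\subset S^{\mu_p}\cap T^{\mu_p}.
\end{equation}
While $T$ is finite, $T^{\mu_p}$ contains all sufficiently far points. Start with $T=\{0,b\}$, where $b\in H$ and $c(b)<0$, and with $S=\{r(L)\}$ for a large $L$. Each of the following operations preserves our requirements, if the new points are far enough. Copies are always taken with $W=S\cup T$.
\begin{enumerate}
\item Add to $S$ a copy $\gamma'$ of some $\gamma\in S^p\cup T^p$. The excepted cycles $(z,\gamma')$ with $z\in S$ have sum $\sigma(z,\gamma)\leq0$, and the new points lie in $T^{\mu_p}$.
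\item Add such a copy $\gamma'$ to $T$. Let $z\in S$ and let $\delta\in(T\cup\gamma')^p$ meet $\gamma'$. Either $(z,\delta)$ is negative, or $\delta=\gamma'$ and $\sigma(z,\delta)=\sigma(z,\gamma)\leq0$.
\item Add to $S$ a set $E$ given by Lemma~\ref{lem:exclude} for $W=S$.
\end{enumerate}

At stage $k$ we use only $k$-far points. For every $\gamma$ that belongs to $S^p\cup T^p$ at the beginning of the stage, perform operations {\it 1} and {\it 2} twice each, with $L>k$ and with $L<-k$. Then perform operation {\it 3}, with $K$ as in~\eqref{eq:K}.

Now let $S$ and $T$ denote the unions over all stages. Clearly $T$ is not monotone. By \eqref{eq:inv}, $S$ is $p$-monotone, and operation {\it 3} gives $S^{\mu_p}=S$, as in the proof of Theorem~\ref{teo:graph}. Every $p$-tuple of either operator has a copy in the other, so $\F_{T,p}=\F_{S,p}$ on $H$. Both operators contain copies of one fixed tuple with $L\to+\infty$ and with $L\to-\infty$. By item {\it 1} of Lemma~\ref{lem:block}, both functions equal $+\infty$ outside $H$.
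\end{proof}

\end{document}
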